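\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Joint Normality in Total Variation for Individualized Coefficient Alpha
Models with Nearly as Many Parameters as Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Summary.}
Liu, Hu and Zhou model an individualized coefficient alpha by three sets of
inverse probability weighted estimating equations, and show that their estimators
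are jointly normal when the number $d$ of parameters is fixed. Joint normality is
obtained here for $d\le n^{1-\epsilon}$, where $n$ is the number of subjects and
$\epsilon>0$ is arbitrary. We construct a randomized estimator whose entire
$d$-dimensional law is within $(d/n)(\log n)^C$ of a normal law in total variation.
That normal law is centered at the true parameter. Its covariance is computed from
the data and agrees asymptotically with the sandwich matrix. Neither sparsity nor
Gaussian covariates are assumed. Earlier results for general estimating equations
in this range concern single functionals. Removing bias is not enough for the joint
law: beyond $d=n^{2/3}$, even the average of the true influence functions can be
asymptotically singular to its normal approximation. A lower bound shows that
$d=o(n)$ is necessary, so the exponent one is optimal.

\medskip
\noindent{\bf Keywords:} coefficient alpha, generalized estimating equation, missing
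covariates, growing dimension, total variation, U-statistic, simultaneous inference.

\section{Introduction}
Coefficient alpha (Cronbach, 1951\cite{Cronbach}) is the usual summary of how
consistently the items of a test measure one trait. Liu, Hu and Zhou
(2017\cite{LHZ}) let it vary with the subject and with the pair of items. They fit
linked generalized estimating equations (GEE) for the means, the variances and the
alphas, in the tradition of (Liang and Zeger, 1986\cite{LZ}; Prentice,
1988\cite{Prentice}; Yan and Fine, 2004\cite{YF}), and handle missing covariates by
inverse probability weighting. Their Theorem 1 states that the vector of all
regression estimators is asymptotically normal with a sandwich covariance. The
dimension $d$ is fixed, and no error bound is given.

When $d$ grows, much is known about a single contrast. For GEE with binary
responses it is asymptotically normal if $d^3=o(n)$ (Wang, 2011\cite{Wang}). For
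inverse probability weighting and general estimating equations, one round of bias
correction reaches $d=n^{2/3}$ up to logarithms (Su et al, 2023\cite{Su}; Lin et al,
2024\cite{Lin}). Higher order corrections reach every exponent below one for smooth
functionals (Koltchinskii, 2022\cite{Kol}), and reach $d\log^2n=o(n)$ for linear
projection parameters (Chang and Kuchibhotla, 2026\cite{CK}). Chen, Liu and
Mukherjee (2024\cite{CLM}) treat proportional dimension, mainly under Gaussian
designs.

However, an individualized analysis uses the whole vector. One ranks covariate
profiles by reliability, screens many coefficients, and reports intervals for those
selected. Such steps depend on the joint law, for which the known ranges are much
smaller, even for an average of independent isotropic vectors of length about
$\sqrt d$. Normal approximation over convex sets holds for $d^{7/2}=o(n)$ (Bentkus,
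2003\cite{Bentkus}), and for $d^{5/2}=o(n)$ up to logarithms (Zhai, 2018\cite{Zhai};
Fang and Koike, 2024\cite{FK}). Euclidean coupling, which gives total variation
bounds after a little noise is added, holds for $d^2=o(n)$ (Bonis,
2020\cite{Bonis}; see also Portnoy, 1986\cite{P86}). Larger dimensions are covered
for special sets, such as rectangles (Chernozhukov, Chetverikov and Kato,
2017\cite{CCK}) and balls (Fang and Koike, 2024\cite{FK}). For estimators, Shao and
Zhang (2022\cite{SZ}) give bounds over convex sets. The closest result known to us
is the uniform normal approximation of Portnoy (1985\cite{P85}) for M-estimators in
a linear model, which assumes $(d\log n)^{3/2}=o(n)$.

In this article we obtain a normal approximation over all Borel sets, with an
observed covariance matrix, for every $d\le n^{1-\epsilon}$. The estimator is a
modification of the GEE root, and in fixed dimension the two agree to first order.
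It removes bias by U-statistics, cancels the third cumulant by giving one group of
subjects a negative weight, and adds a small normal vector that brings the
covariance up to a known matrix.

The first of these steps is not new. It follows the higher order influence
functions of Robins et al (2008\cite{Robins}), and is close to the rooted tree
construction of Bonhomme et al (2026\cite{BJNW}). That matching higher moments
improves the dependence on dimension is a theme of Zhilova (2020\cite{Zhilova}).
Our contribution is the construction as a whole, together with a total variation
limit theorem for vector-valued U-statistics indexed by graphs
(Lemma \ref{lem:clt}). This theorem applies although the nonlinear terms of the
standardized estimator may diverge in Euclidean norm.

Sections \ref{sec:not} and \ref{sec:model} give the notation and the assumptions.
The estimator is defined in Section \ref{sec:est}, and the main theorem is stated
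and proved in Section \ref{sec:asy}. Section \ref{sec:lower} contains the lower
bounds.

\section{Notation}\label{sec:not}
There are $n$ independent and identically distributed subjects and a fixed number
$k$ of items. Subject $p$ has scores $Y_{ip}$ and covariate vectors ${\bf X}_{ip}$,
${\bf Z}_{ip}$, ${\bf W}_{ijp}$ $(i<j)$ and ${\bf Q}_p$. The indicator $\delta_p$
equals one if the covariates are complete, and ${\bf Q}_p$ is always observed. We
write $O_p$ for all these variables. Let $\mu_{ip}=\E[Y_{ip}|{\bf X}_{ip}]$ and
$\sigma^2_{ip}=\E[(Y_{ip}-\mu_{ip})^2|{\bf Z}_{ip}]$. The individualized coefficient
alpha of \cite{LHZ} is given by
\[
\frac{\alpha_{ijp}}{2-\alpha_{ijp}}=\eta_{ijp}=\E[U_{ijp}|{\bf W}_{ijp}],\qquad
U_{ijp}=\frac{2(Y_{ip}Y_{jp}-\mu_{ip}\mu_{jp})}{\sigma_{ip}^2+\sigma_{jp}^2}.
\]

For a vector, matrix or tensor, $|\cdot|$ is the Euclidean norm of its entries and
$\langle\cdot,\cdot\rangle$ is the corresponding inner product. The operator norm of
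a linear or multilinear map is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a
random variable. We write $(m)_j=m(m-1)\cdots(m-j+1)$, $\cL$ for a law, and $\TV$ for
the largest difference between two laws on a Borel set.

Fix $\epsilon\in(0,1)$. Constants $C$ may change from line to line. They depend only
on $\epsilon$, $k$, the constants in the conditions below, and fixed integers such
as the order of a moment. We write $x\lesssim y$ for $x\le C(\log n)^Cy$.
Throughout, $n$ exceeds a sufficiently large constant.

\section{Model}\label{sec:model}
As in \cite{LHZ}, we suppose that
\[
\mu_{ip}=g({\bf X}_{ip}^T\beta),\quad \sigma_{ip}^2=h({\bf Z}_{ip}^T\omega),\quad
\alpha_{ijp}=1-\exp({\bf W}_{ijp}^T\theta),\quad {\rm logit}(\pi_p)={\bf Q}_p^T\gamma,
\]
where $\pi_p$ is the probability that $\delta_p=1$ given the scores and all
covariates. Put $\zeta=(\beta,\omega,\theta)$ and $\xi=(\zeta,\gamma)\in\R^d$, with
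true value $\xi_0$. Each of the four blocks may grow with $n$.

Let ${\bf f}_p$ collect the residuals $Y_{ip}-\mu_{ip}$,
$(Y_{ip}-\mu_{ip})^2-\sigma_{ip}^2$ and $U_{ijp}-\eta_{ijp}$. Let ${\bf G}_p$ be block
diagonal with blocks $\partial\mu/\partial\beta$, $\partial\sigma^2/\partial\omega$ and
$\partial\eta/\partial\theta$. The working covariance ${\bf V}_p$ is block diagonal and
depends on the linear predictors of $\zeta$ and on a nuisance parameter $\nu$. The
three sets of GEE and the logistic score form the estimating function
\begin{equation}\label{eq:psi}
\psi_p(\xi)=
\begin{pmatrix}(\delta_p/\pi_p){\bf G}_p^T{\bf V}_p^{-1}{\bf f}_p\\
(\delta_p-\pi_p){\bf Q}_p\end{pmatrix}
=\X_p^T\varphi(O_p,\X_p\xi).
\end{equation}
Here $\X_p$ has $K=2k+\binom k2+1$ rows $x_{p1}^T,\dots,x_{pK}^T$, which are the
covariate vectors padded with zeros, and $\varphi(O_p,t)\in\R^K$. The observed data
determine $\psi_p$. Let $\psi_p^\circ$ and $\varphi^\circ$ be the versions with
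${\bf V}_p=I$, and define
\[
J=-\E\psi_p'(\xi_0),\qquad \Psi=J^{-1}\Cov\{\psi_p(\xi_0)\}J^{-T}.
\]

Let $\Xi\subset\{|\xi|\le L\}$ be a known open convex set containing the ball of
radius $1/L$ about $\xi_0$. We impose the following conditions, with constants that
do not depend on $n$, $d$ or $\nu$.
\begin{itemize}
\item[(C1)] $\|a^Tx_{pl}\|_q\le L_q|a|$ for all $a\in\R^d$, all $l$ and all $q$.
\item[(C2)] $\varphi$ and $\varphi^\circ$ are smooth in $t$. For all $j\ge0$, all $q$
and all $\xi\in\Xi$, their partial derivatives of order $j$ at $(O_p,\X_p\xi)$ have
$L^q$ norm at most $L_{j,q}$.
\item[(C3)] $\E\psi_p(\xi_0)=\E\psi^\circ_p(\xi_0)=0$, $\|J^{-1}\|\le L$, and
$|\E\psi_p^\circ(\xi)|\ge|\xi-\xi_0|/L$ on $\Xi$.
\end{itemize}

Conditions (C1) and (C2) hold if the covariates are uniformly sub-Gaussian, the
scores have bounded moments, and $g$, $h$, $1/h$, ${\bf V}_p^{-1}$ and their
derivatives grow at most exponentially in the predictors. In particular $\pi_p$ need
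not be bounded away from zero.

The last inequality in (C3) follows from (C1) and (C2) if $g',h'>0$ and each of the
four blocks has a second moment matrix $\E\sum xx^T$, summed over its covariate
vectors, with eigenvalues bounded below. To see this, order the blocks as
$\gamma,\beta,\omega,\theta$. Each block of $\E\psi_p^\circ$ is free of the later
parameters and Lipschitz in the earlier ones. Set the earlier ones to their true
values and displace the block's own parameter by $z$. The inner product of the block
with $-z$ is then $\E\sum w_x(x^Tz)^2$, where $w_x\ge0$ is bounded below as long as
the predictors stay in a bounded set. By (C1) and the Cauchy--Schwarz inequality, a
large enough bounded set retains half of $\E\sum(x^Tz)^2$. So the inner product is at
least a constant times $|z|^2$, and induction over the blocks gives the claim. When
${\bf V}_p=I$, the rest of (C3) follows too.

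When ${\bf f}_p$ has mean zero given all of $({\bf X},{\bf Z},{\bf W})$, the function
$\psi_p$ is unbiased for any working covariance, and direct calculation gives
\[
J=\begin{pmatrix}\Gamma&\Upsilon\\0&\Omega\end{pmatrix},\qquad
\Cov\{\psi_p(\xi_0)\}=\begin{pmatrix}\Sigma&\Upsilon\\ \Upsilon^T&\Omega\end{pmatrix}.
\]
Here $\Gamma,\Sigma,\Upsilon,\Omega$ are the population versions of the matrices in
Theorem 1 of \cite{LHZ}. The $\zeta$ block of $\Psi$ is therefore
$\Gamma^{-1}(\Sigma-\Upsilon\Omega^{-1}\Upsilon^T)\Gamma^{-T}$. This is the covariance
in that theorem, once the inverse on $\Omega$ and the final transpose are supplied.

\section{Estimation}\label{sec:est}
Set
\[
b=\lceil\log n\rceil,\qquad m=\lfloor n/(b^3+7)\rfloor,\qquad
\lambda=1/\log n,\qquad M=\lceil20/\epsilon\rceil .
\]
Form disjoint groups of subjects: two preliminary groups of size $m$, two variance
groups $S_1^*,S_2^*$ of size $2m$, and main groups $S_0,\dots,S_{b^3}$ of size $m$.

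\paragraph{Preliminary estimates.}
Use the first preliminary group to choose $\nu$ in any way. From now on $\psi_p$,
$J$ and $\Psi$ are evaluated at this choice; no rate of convergence is required of
it.

For a scalar function of $O_p$, let $\mathbb{A}$ denote its average over the second
preliminary group after clipping to $[-\tau,\tau]$, where $\tau=(n/d)^{1/4}$. Let
$a,a'$ range over a $1/4$-net of the unit sphere with at most $9^d$ points. Choose
$\tilde\xi$ to minimize $\max_a|\mathbb{A}\{a^T\psi_p^\circ(\xi)\}|$ over a $1/n$-net of
$\Xi$ with at most $(Cn)^d$ points. Choose the matrix $\tilde J$ to minimize
$\max_{a,a'}|a^T\tilde Ja'+\mathbb{A}\{a^T\psi_p'(\tilde\xi)a'\}|$, and replace it by $I$
if it is singular.

\paragraph{Removing the bias.}
Let $\Phi_p(u)=u+\tilde J^{-1}\psi_p(\tilde\xi+u)$. For nonempty sets $\mathcal I$ of
subjects, define $v_{\{p\}}=\Phi_p(0)$ and, recursively,
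\begin{equation}\label{eq:rec}
v_{\mathcal I}=\sum_{p\in\mathcal I}\ \sum_{\{\mathcal I_1,\dots,\mathcal I_c\}}
\Phi_p^{(c)}(0)[v_{\mathcal I_1},\dots,v_{\mathcal I_c}].
\end{equation}
The inner sum runs over the partitions of $\mathcal I\setminus\{p\}$ into nonempty
sets. For a set $S$ of $m$ subjects put
\[
\hat u(S)=\sum_{\mathcal I\subset S,\ 1\le|\mathcal I|\le M}
\frac{v_{\mathcal I}}{(m)_{|\mathcal I|}}.
\]
The terms with $|\mathcal I|=1$ form the usual Newton step.

\paragraph{Removing the skewness.}
Let $c_0=-b/(b^3-b)$ and $c_1=\dots=c_{b^3}=1/(b^3-b)$, and put
$\bar u=\sum_jc_j\hat u(S_j)$. The weights satisfy
\begin{equation}\label{eq:weights}
\sum_jc_j=1,\qquad \sum_jc_j^3=0,\qquad \frac nm\sum_jc_j^2=1+O(\lambda).
\end{equation}

\paragraph{Fixing the covariance.}
For $i=1,2$, form the half-sample estimator (McCarthy, 1969\cite{McC})
\[
\hat\Lambda_i=\frac n2\Big(\sum_jc_j^2\Big)\binom{2m}{m}^{-1}
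\sum_{S\subset S_i^*,\ |S|=m}\{\hat u(S)-\hat u(S_i^*\setminus S)\}^{\otimes2}.
\]
Draw $N\sim\cN(0,I_d)$ independently of the data. The final estimators are
\begin{equation}\label{eq:final}
\hat\Psi=\hat\Lambda_1+2\lambda I,\qquad
\hat\xi=\tilde\xi+\bar u+n^{-1/2}(\hat\Psi-\hat\Lambda_2)_+^{1/2}N,
\end{equation}
where $(\cdot)_+$ replaces negative eigenvalues by zero. Some randomization cannot
be avoided: if the scores and covariates are discrete, every nonrandomized estimator
is at total variation distance one from every nonsingular normal law.

\section{Asymptotic Property of Estimators}\label{sec:asy}
Let $\cF$ be generated by the two preliminary groups and $S_1^*$, so that $\hat\Psi$
is $\cF$-measurable. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3) and $d\le n^{1-\epsilon}$. There is a constant $C$ such that, for
$n\ge C$, with probability at least $1-1/n$,
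\begin{equation}\label{eq:main}
\TV\big\{\cL(\hat\xi\mid\cF),\ \cN(\xi_0,\hat\Psi/n)\big\}\le\frac dn(\log n)^C,
\qquad \|\hat\Psi-\Psi\|\le\frac C{\log n}.
\end{equation}
Consequently, with the supremum taken over all Borel subsets of $\R^d$,
\[
\sup_{\mathcal B}\Big|\PP\{\sqrt n\,\hat\Psi^{-1/2}(\hat\xi-\xi_0)\in\mathcal B\}
-\PP(N\in\mathcal B)\Big|\le\frac{2d}n(\log n)^C .
\]
Moreover, for every deterministic sequence of unit vectors $a$,
\begin{equation}\label{eq:lin}
\sqrt n\,a^T(\hat\xi-\xi_0)=\frac1{\sqrt n}\sum_{p=1}^na^TJ^{-1}\psi_p(\xi_0)+o_P(1).
\end{equation}
\end{theorem}

By Theorem \ref{thm:main}, any procedure designed for a normal mean with known
covariance can be applied to $(\hat\xi,\hat\Psi/n)$. Its coverage, power, false
discovery rate, or other risk with loss in $[0,1]$ changes by $\lesssim d/n$. For
example, let $\hat\Psi_\theta$ be the $\theta$ block of $\hat\Psi$, and let $\chi^2$ be
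the $95\%$ chi-squared quantile with $\dim\theta$ degrees of freedom. The intervals
with endpoints
\[
1-\exp\Big\{w^T\hat\theta\pm(\chi^2\,w^T\hat\Psi_\theta w/n)^{1/2}\Big\}
\]
cover the alphas of all covariate profiles $w$ at once, with probability within
$\lesssim d/n$ of $0.95$. For fixed $d$ the error is $n^{-1}$ up to logarithms, in
place of the usual $n^{-1/2}$.

We first prove a limit theorem for a class of polynomial statistics, and then reduce
$\hat\xi$ to a member of that class.

\subsection{Graph Sums}
In this subsection and the next, $O_1,\dots,O_n$ are any independent random elements
and $d\le n^{1-\epsilon}$. We freely enlarge $O_p$ by adjoining independent copies of
it. A random vector $x$ is \emph{regular at $p$} if it is a function of $O_p$ and
$\sup_{|a|=1}\|a^Tx\|_q\lesssim1$ for each $q$. Regular scalars are defined in the
same way. A product of boundedly many regular scalars at $p$ is regular.

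Let $\cG$ be a connected multigraph, with loops allowed, on a nonempty subset of
$\{1,\dots,n\}$. Let it have $v$ vertices and $e$ edges, and put $\rho=e-v+1\ge0$. A
\emph{monomial on $\cG$ with $r$ legs} is a random tensor
\[
\cM=\prod_{p\in\cG}\chi_p\ \prod_{{\rm edges}\ f}(x_f^Tz_f)\ \
y_1\otimes\dots\otimes y_r .
\]
Here $\chi_p$ is a regular scalar at $p$, the vectors $x_f,z_f\in\R^d$ are regular at
the two ends of $f$, and each leg $y_i\in\R^d$ is regular at some vertex of $\cG$.

\begin{lemma}\label{lem:mono}
For unit vectors $a_1,\dots,a_r$,
\[
|\langle\E\cM,a_1\otimes\dots\otimes a_r\rangle|\lesssim d^\rho,\qquad
|\E\cM|\lesssim d^{\rho+r/4}.
\]
\end{lemma}
\begin{proof}
Absorb the scalars $a_i^Ty_i$ into the $\chi_p$. Choose a spanning tree, and expand
the $\rho$ inner products outside it in coordinates. This gives $d^\rho$ monomials on
a tree, with no legs. Integrate out a leaf $p$, joined to its neighbor by $x^Tz$. The
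vector $\E(\chi_px)$ has norm $\lesssim1$, so $\E(\chi_px)^Tz$ is a regular scalar at
the neighbor. Repeating this proves the first bound, in any dimension.

For the second bound, let primes denote an independent copy of all the $O_p$, so
that $|\E\cM|^2=\E\langle\cM,\cM'\rangle$. If $x$ is regular and $F$ is a matrix, then
conditioning on $x'$ and Minkowski's inequality give, for $q\ge2$,
\[
\|x^TFx'\|_q\lesssim\big\||Fx'|\big\|_q
\le\Big(\sum_i\|(Fx')_i\|_q^2\Big)^{1/2}\lesssim|F|.
\]
Thus $x\otimes x'\in\R^{d^2}$ is regular as a function of $(O_p,O_p')$, and so is each
scalar $y_i^Ty_i'/\sqrt d$. Also $(x^Tz)(x'^Tz')=(x\otimes x')^T(z\otimes z')$. Hence
$d^{-r/2}\langle\cM,\cM'\rangle$ is a monomial on $\cG$ in dimension $d^2$, with no
legs. By the first bound its expectation is $\lesssim d^{2\rho}$.
\end{proof}

A \emph{graph sum with $r$ legs} is a random tensor
\[
A=\sum_{\cG}n^{-e(\cG)-1}\sum_i\cM_{\cG,i}.
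\]
The graphs are connected and have at most $C$ edges, each carries at most $C$
monomials with $r$ legs, and the regularity bounds are uniform. The sum is
\emph{local at $p$} if all its graphs contain $p$. We write $A^{[p]}$ for the part of
$A$ whose graphs contain $p$. Then $A-A^{[p]}$ does not depend on $O_p$. The
following operations produce graph sums.
\begin{itemize}
\item[(G1)] One may take a linear combination of boundedly many graph sums with
coefficients $\lesssim1$, apply a deterministic matrix of operator norm $\lesssim1$ to
a leg, or append a deterministic vector $y$ with $|y|\lesssim1$ as a new leg. Such a
vector is itself the graph sum $n^{-1}\sum_py$.
\item[(G2)] The matrix product of a graph sum with two legs and a graph sum with one
leg is a graph sum. The contraction joins the two graphs by one new edge, and
$n^{-e-1}n^{-e'-1}=n^{-(e+e'+1)-1}$.
\item[(G3)] If $A_{0,p},\dots,A_{j,p}$ are local at $p$, with bounds uniform in $p$,
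then $n^j\sum_pA_{0,p}\otimes\dots\otimes A_{j,p}$ is a graph sum. The union of the
graphs is connected through $p$, and the powers of $n$ match.
\end{itemize}
In (G2) and (G3), edges are kept with multiplicity, and each resulting graph arises
in boundedly many ways.

\begin{lemma}\label{lem:sum}
Let $A$ be a graph sum with $r$ legs, and let $q$ be a fixed positive integer.
\begin{itemize}
\item[(a)] $\|\E A\|\lesssim1$ and $|\E A|\lesssim d^{r/4}$.
\item[(b)] If $A$ is local at $p$, then $\||A|\|_q\lesssim d^{r/2}/n$.
\item[(c)] If $r=1$, then $\||A-\E A|\|_q\lesssim(d/n)^{1/2}$.
\item[(d)] If $r=2$, then $\E\|A-\E A\|^{2q}\lesssim d(d/n)^q$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are $O(n^v)$ graphs with $v$ vertices, and
$n^vn^{-e-1}d^\rho=(d/n)^\rho\le1$. Apply Lemma \ref{lem:mono}.

(b) Take $q$ even and expand the $q$th moment of one entry of $A$. The union of the
$q$ graphs is connected and contains $p$. Unions with $v$ vertices and $e$ edges
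contribute $\lesssim n^{v-1}n^{-e-q}d^\rho\le n^{-q}$. Minkowski's inequality over the
$d^r$ entries gives the claim.

(c) The $p$th martingale difference of $A$ with respect to $O_1,\dots,O_n$ equals
that of $A^{[p]}$. Use (b) and Burkholder's inequality in Euclidean space.

(d) Put $A_0=A-\E A$ and expand $\E\,\tr(A_0A_0^T)^q$ over $2q$ centered monomials. A
term vanishes if one of its graphs shares no vertex with the others. In every other
term the union of the graphs has at most $q$ components. The trace adds $2q$ edges
and makes the union connected, so the resulting graph has $\rho\ge q+1$. Each
subtracted expectation can be represented by a fresh copy of the $O_p$, so
Lemma \ref{lem:mono} applies to this graph. If it has $e$ edges in all, its
coefficient is $n^{-e}$. Graphs with given $v$ and $e$ therefore contribute
$\lesssim n^{v-e}d^\rho=n(d/n)^\rho\le d(d/n)^q$.
\end{proof}

\subsection{Normal Approximation of Graph Sums}
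For a Borel set $\mathcal B$ let $F(y)=\PP(y+\sqrt\lambda N\in\mathcal B)$. Then
$\nabla^lF(y)=\lambda^{-l/2}\E[1_{\mathcal B}(y+\sqrt\lambda N){\rm He}_l(N)]$, where
${\rm He}_l$ is the Hermite tensor. For a symmetric tensor $B$ we have
$\E\langle B,{\rm He}_l(N)\rangle^2=l!\,|B|^2$. Hence
\begin{equation}\label{eq:smooth}
\sup_y|\nabla^lF(y)|\le\sqrt{l!}\,\lambda^{-l/2}\lesssim1 .
\end{equation}
Interpolating linearly between means and between covariances, and using
(\ref{eq:smooth}) with $l=1,2$, gives
\begin{equation}\label{eq:gauss}
\TV\{\cN(y_1,V_1),\cN(y_2,V_2)\}\le\lambda^{-1/2}|y_1-y_2|+\lambda^{-1}|V_1-V_2|
\quad\text{if }V_1,V_2\succeq\lambda I .
\end{equation}

The next proof uses a cumulant expansion of the kind found in (Barbour,
1986\cite{Barbour}; Nourdin and Peccati, 2010\cite{NP}). We generate it by resampling
one subject at a time, as in Chatterjee (2008\cite{Chat}).

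\begin{lemma}\label{lem:clt}
Let $A$ be a graph sum with one leg, let $T=\sqrt n(A-\E A)$, and let $N$ be
independent of $T$. Then
\[
\TV\{\cL(T+\sqrt\lambda N),\ \cN(0,\Cov(T)+\lambda I)\}
\lesssim|\E T^{\otimes3}|+d/n .
\]
\end{lemma}
\begin{proof}
By (G1) and Lemma \ref{lem:sum}(a) we may assume $\E A=0$. Put
$T_p=\sqrt nA^{[p]}$ and $R=\lceil4/\epsilon\rceil$. Let $H:\R^d\to\R^d$ be smooth with
$H_*=\sup|\nabla^RH|<\infty$. Write $H_l=\nabla^{l-1}H$, a tensor of order $l$. We claim
that there are graph sums $A_l$ with $l$ legs, not depending on $H$, such that
\begin{equation}\label{eq:expand}
\Big|\E\langle T,H(T)\rangle-\sum_{l=1}^R\langle K_l,\E H_l(T)\rangle\Big|
\lesssim\frac{H_*}n,\qquad K_l=n^{1-l/2}\E A_l .
\end{equation}

Start with $A_1=A$. Given $A_l$, take a fresh copy $O_1',\dots,O_n'$ of the current
variables and set
\[
D_pA_l=A_l(O_1,\dots,O_p,O'_{p+1},\dots,O_n')-A_l(O_1,\dots,O_{p-1},O'_p,\dots,O'_n).
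\]
Monomials whose graphs omit $p$ cancel. So $D_pA_l$ is local at $p$ in the enlarged
variables. It changes sign when $O_p$ and $O_p'$ are exchanged, whereas $T-T_p$
depends on neither. Since $\sum_pD_pA_l=A_l(O)-A_l(O')$, we obtain
\begin{equation}\label{eq:cov}
\E\langle A_l,H_l(T)\rangle=\langle\E A_l,\E H_l(T)\rangle
+\sum_p\E\langle D_pA_l,H_l(T)-H_l(T-T_p)\rangle .
\end{equation}
By (G3), the tensors
\[
A_{l,j}=\frac{(-1)^{j-1}}{j!}\,n^j\sum_pD_pA_l\otimes(A^{[p]})^{\otimes j},\qquad
A_{l+1}=\sum_{i=1}^lA_{i,l+1-i}
\]
are graph sums. This defines all the $A_l$ recursively.

In (\ref{eq:cov}), expand $H_l(T-T_p)$ about $T$ to order $R-l$ and multiply by
$n^{1-l/2}$. The result is
\[
n^{1-l/2}\E\langle A_l,H_l(T)\rangle=\langle K_l,\E H_l(T)\rangle
+\sum_{j=1}^{R-l}n^{1-(l+j)/2}\E\langle A_{l,j},H_{l+j}(T)\rangle+r_l .
\]
Lemma \ref{lem:sum}(b) and H\"older's inequality bound the remainder:
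\[
|r_l|\le H_*n^{1-l/2}\sum_p\E\big[|D_pA_l|\,|T_p|^{R-l+1}\big]
\lesssim H_*\,n\,(d/n)^{(R+1)/2}\le H_*/n .
\]
Sum over $l=1,\dots,R$. The terms containing $A_{l,j}$ cancel the left sides with
$l\ge2$, which proves (\ref{eq:expand}).

We may symmetrize $K_l$ in its last $l-1$ indices, since this does not increase its
norm. If $H$ is a polynomial of degree at most two, then $H_*=0$ and
(\ref{eq:expand}) is an identity. Taking $H$ homogeneous of degree $0$, $1$ and $2$ in
turn shows that
\[
K_1=0,\qquad K_2=\Cov(T),\qquad K_3=\tfrac12\E T^{\otimes3}.
\]
For $l\ge4$, Lemma \ref{lem:sum}(a) gives $|K_l|\lesssim n^{1-l/2}d^{l/4}\le d/n$.

Finally, let $N_T\sim\cN(0,\Cov(T))$ be independent of $T$. For $0<s<1$ take
$H(y)=\E\nabla F(sy+\sqrt{1-s^2}N_T)$. Gaussian integration by parts gives
\[
\frac{\partial}{\partial s}\E F(sT+\sqrt{1-s^2}N_T)
=\E\langle T,H(T)\rangle-\langle K_2,\E H_2(T)\rangle .
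\]
By (\ref{eq:smooth}) and (\ref{eq:expand}), the absolute value of the right side is
$\lesssim|\E T^{\otimes3}|+d/n$, uniformly in $s$ and $\mathcal B$. Integrating over
$s$ completes the proof.
\end{proof}

For the third moment, Lemma \ref{lem:sum}(a) gives only
$|\E T^{\otimes3}|\lesssim d^{3/4}/\sqrt n$. It is thus the one term that need not be
small beyond $d=n^{2/3}$, and the weights (\ref{eq:weights}) are chosen to remove it.

\subsection{Proof of Theorem \ref{thm:main}}
Put $\kappa=n^{-\epsilon/5}$ and $u_0=\xi_0-\tilde\xi$.

\paragraph{Step 1: the preliminary estimates.}
Condition on the first preliminary group. By (C1) and (C2), the variables
$a^T\psi_p^\circ(\xi)$ and $a^T\psi_p'(\xi)a'$ have bounded second moments. Clipping
changes their means by at most $C/\tau$. Apply Hoeffding's inequality and a union
bound over $a,a',\xi$ in the nets. With probability at least $1-n^{-2}$, every clipped
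average differs from the unclipped expectation by at most
\[
C/\tau+C\tau(d\log n/m)^{1/2}\lesssim n^{-\epsilon/4}.
\]
By H\"older's inequality, the derivatives of $\E\psi_p$ and $\E\psi_p^\circ$ of each
fixed order have bounded operator norms on $\Xi$. Maxima over the $1/4$-net determine
vector and operator norms up to a factor two. Comparing $\tilde\xi$ with the net point
nearest to $\xi_0$ gives $|\E\psi_p^\circ(\tilde\xi)|\lesssim n^{-\epsilon/4}$, where the
expectation is over a new subject. Comparing $\tilde J$ with
$-\E\psi_p'(\tilde\xi)$ gives $\|\tilde J+\E\psi_p'(\tilde\xi)\|\lesssim n^{-\epsilon/4}$.
By (C3), it follows that
\begin{equation}\label{eq:pilot}
|u_0|+\|\tilde J-J\|\le\kappa .
\end{equation}

From now on we condition on both preliminary groups and assume (\ref{eq:pilot}). The
map $\Phi=\E\Phi_p$ then has bounded derivatives of each fixed order near zero, and
\[
\Phi(u_0)=u_0,\qquad |\Phi(0)|+\|\Phi'(0)\|\le C\kappa .
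\]

\paragraph{Step 2: one group.}
Unfolding (\ref{eq:rec}) writes $v_{\mathcal I}$ as a sum over rooted trees with vertex
set $\mathcal I$. A vertex $p$ whose $c$ children supply $y_1,\dots,y_c$ returns
\[
\Phi_p^{(c)}(0)[y_1,\dots,y_c]=1_{\{c=1\}}y_1+\sum_{l_0,\dots,l_c}
\partial_{l_1}\cdots\partial_{l_c}\varphi_{l_0}(O_p,\X_p\tilde\xi)\,
\tilde J^{-1}x_{pl_0}\prod_{i=1}^cx_{pl_i}^Ty_i .
\]
The term $1_{\{c=1\}}y_1$ bypasses the vertex. Hence $v_{\mathcal I}$ is a sum of
boundedly many monomials with one leg, on trees with vertices in $\mathcal I$. Summing
over the labels of the bypassed vertices and using $n/m\lesssim1$, we get
\begin{equation}\label{eq:rep}
\hat u(S)=\sum_{\mathcal I\subset S,\ 1\le|\mathcal I|\le M}
n^{-|\mathcal I|}\ell_{\mathcal I}.
\end{equation}
Here $\ell_{\mathcal I}$ does not depend on $S$ and is a sum of boundedly many monomials
on trees with vertex set exactly $\mathcal I$. So $\hat u(S)$ and $\bar u$ are graph
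sums.

We next show that, uniformly over unit vectors $a$,
\begin{equation}\label{eq:group}
\hat u(S)=u_0+\frac1m\sum_{p\in S}J^{-1}\psi_p(\xi_0)+r(S),\qquad
|\E r(S)|\le Cn^{-2},\quad \Var\{a^Tr(S)\}\lesssim\frac{\kappa^2}m .
\end{equation}

For the mean, take expectations in (\ref{eq:rec}). The factors involve disjoint sets
of subjects, so $\E v_{\mathcal I}=j!\,u_j$ for $|\mathcal I|=j$, where
\[
u_1=\Phi(0),\qquad
u_j=\sum_{c\ge1}\frac1{c!}\sum_{\substack{j_1+\dots+j_c=j-1\\ j_1,\dots,j_c\ge1}}
\Phi^{(c)}(0)[u_{j_1},\dots,u_{j_c}].
\]
Thus $\E\hat u(S)=u^*:=u_1+\dots+u_M$. Induction gives $|u_j|\le C\kappa^{(j+1)/2}$;
for $c=1$ this uses $\|\Phi'(0)\|\le C\kappa$. Expand $\Phi(u^*)$ about zero to order
$M-1$. The terms with $j_1+\dots+j_c\le M-1$, including the constant term, add up to
$u^*$. The other terms and the Taylor remainder are $O(\kappa^{M/2})$. Since
$\|\Phi'\|\le1/2$ on the segment from $u^*$ to $u_0$,
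\[
|u^*-u_0|\le2|u^*-\Phi(u^*)|\le C\kappa^{M/2}\le Cn^{-2}.
\]

For the variance, the terms with $|\mathcal I|=1$ are controlled by
$\|a^T\{v_{\{p\}}-J^{-1}\psi_p(\xi_0)\}\|_2\le C\kappa$. The terms with
$|\mathcal I|=j\ge2$ form a U-statistic. By Hoeffding's variance formula, its variance
in direction $a$ is at most
\[
C\sum_{i=1}^jm^{-i}s_i,\qquad
s_i=\big\|\E[a^Tv_{\{1,\dots,j\}}\mid O_1,\dots,O_i]\big\|_2^2,
\]
where we have relabeled the subjects of $S$. The quantity $s_i$ is a sum of expected
products of two monomials on trees with at most $i$ common vertices.
Lemma \ref{lem:mono} gives $s_i\lesssim d^{i-1}$. For $i=1$, conditioning replaces
$\Phi_p$ by $\Phi$ at every vertex except vertex 1. A rooted tree with at least two
vertices has at least two vertices with at most one child. One of them is not vertex
1, and it contributes $\Phi(0)$ or $\Phi'(0)$. Hence $s_1\le C\kappa^2$. As
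$d/m\lesssim\kappa^2$, this proves (\ref{eq:group}).

Put $\Lambda=n\Cov(\bar u)$. Since $\|\Psi\|\le C$, equations (\ref{eq:weights}) and
(\ref{eq:group}) give
\begin{equation}\label{eq:Lambda}
\|\Lambda-\Psi\|\le C\lambda,\qquad |\E\bar u-u_0|\le Cn^{-2}.
\end{equation}

\paragraph{Step 3: the half-sample estimators.}
The two halves of $S_i^*$ are independent and identically distributed, so
$\E\hat\Lambda_i=\Lambda$. We claim that
\begin{equation}\label{eq:half}
\hat\Lambda_i=\Lambda_i^*+\cR_i,\qquad \||\cR_i|\|_q\lesssim d/n\quad\text{for each }q,
\end{equation}
where $\Lambda_i^*$ is a symmetric graph sum with two legs, built from the subjects
in $S_i^*$.

Insert (\ref{eq:rep}) into the definition of $\hat\Lambda_i$, and consider sets
$\mathcal I,\mathcal I'$ of sizes $j,j'$. If they meet, the union of their trees is
connected and has $j+j'-2$ edges, and the coefficient of
$\ell_{\mathcal I}\ell_{\mathcal I'}^T$ is $O(n^{1-j-j'})$. These pairs form a graph
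sum. If the sets are disjoint, the coefficient is $a_{jj'}n^{-j-j'}$, where
\[
a_{jj'}=n\Big(\sum_lc_l^2\Big)\frac{(m)_{j+j'}-(m)_j(m)_{j'}}{(2m)_{j+j'}}=O(1).
\]
Let $B_j=n^{-j}\sum_{\mathcal I\subset S_i^*,|\mathcal I|=j}\ell_{\mathcal I}$, a graph
sum with one leg. Adding and subtracting the pairs that meet shows that
$\hat\Lambda_i-\sum a_{jj'}B_jB_{j'}^T$ is a graph sum. Set
\[
\cR_i=\sum_{j,j'}a_{jj'}(B_j-\E B_j)(B_{j'}-\E B_{j'})^T .
\]
By (G1) and Lemma \ref{lem:sum}(a), $\sum a_{jj'}B_jB_{j'}^T-\cR_i$ is a graph sum.
Lemma \ref{lem:sum}(c) bounds $\cR_i$, and (\ref{eq:half}) follows.

Lemma \ref{lem:sum}(d), applied with a large exponent, now shows that
$\|\Lambda_i^*-\Lambda\|$ and $\|\hat\Lambda_i-\Lambda\|$ have $L^q$ norm at most
$n^{-2\epsilon/5}$ for each fixed $q$. By Markov's inequality,
\begin{equation}\label{eq:good}
\|\hat\Lambda_1-\Lambda\|\le n^{-\epsilon/3}
\end{equation}
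with probability at least $1-n^{-2}$. With (\ref{eq:Lambda}), this proves the second
bound in (\ref{eq:main}).

\paragraph{Step 4: the joint law.}
Condition on $\cF$, and assume (\ref{eq:pilot}) and (\ref{eq:good}). These hold
together with probability at least $1-1/n$. The matrix $\hat\Lambda_1$ is now
deterministic and has bounded operator norm. Put
$\Delta=(\hat\Lambda_1-\Lambda_2^*)/\lambda$. Then $\|\Delta\|$ has $L^q$ norm at most
$n^{-\epsilon/4}$ for each fixed $q$.

Let $P$ be the Taylor polynomial of $\sqrt{1+x}$ of degree $M$. The polynomial
$P(x)^2-1-x$ is divisible by $x^{M+1}$, so
\begin{equation}\label{eq:root}
\E|P(\Delta)^2-I-\Delta|\le C\sqrt d\,n^{-\epsilon(M+1)/4}\le n^{-2}.
\end{equation}
Outside an event of probability $\lesssim d/n$, we have $\|\Delta\|\le1/2$ and
$|\cR_2|\le\lambda/2$. In that case
\[
\hat\Psi-\hat\Lambda_2=\lambda(2I+\Delta)-\cR_2\succeq\lambda I .
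\]
Apply (\ref{eq:gauss}) conditionally on all the data, and then use (\ref{eq:half}) and
(\ref{eq:root}). At a total variation cost $\lesssim d/n$, we may replace
$(\hat\Psi-\hat\Lambda_2)_+$ in (\ref{eq:final}) by $\lambda P(\Delta)^2+\lambda I$.

Adjoin to each $O_p$ an independent $N_p\sim\cN(0,I_d)$. After the replacement,
$\sqrt n(\hat\xi-\xi_0)$ has the law of $\sqrt n(A-u_0)+\sqrt\lambda N$, where
\[
A=\sum_{j=0}^{b^3}c_j\hat u(S_j)+\sqrt\lambda\,P(\Delta)\,\frac1n\sum_{p=1}^nN_p .
\]
By Step 2, (G1) and (G2), this is a graph sum with one leg. The first sum causes no
growth in the number of monomials per graph, because the groups are disjoint.

Let $T=\sqrt n(A-\E A)$. The $b^3+2$ summands of $A$ are independent, so their third
central moments add. The last summand is symmetric about zero. The vectors
$\hat u(S_j)$ are identically distributed, and $\sum c_j^3=0$. Therefore
\[
\E T^{\otimes3}=0 .
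\]
Next, $\Cov(T)=\Lambda+\lambda\E P(\Delta)^2$ and
$\lambda\E\Delta=\hat\Lambda_1-\Lambda+\E\cR_2$. By (\ref{eq:half}), (\ref{eq:root}) and
(\ref{eq:Lambda}),
\[
|\Cov(T)+\lambda I-\hat\Psi|\lesssim d/n,\qquad \sqrt n\,|\E A-u_0|\le Cn^{-3/2}.
\]
Lemma \ref{lem:clt} and (\ref{eq:gauss}) now give the first bound in (\ref{eq:main}).
Standardizing and averaging over $\cF$ gives the bound over Borel sets.

\paragraph{Step 5: single contrasts.}
Let $w_p=c_j/m$ for $p\in S_j$, and let $w_p=0$ outside the main groups. By
(\ref{eq:weights}) and (\ref{eq:group}),
\[
a^T(\bar u-u_0)=\sum_pw_pa^TJ^{-1}\psi_p(\xi_0)+o_P(n^{-1/2}),\qquad
\sum_p(w_p-1/n)^2=O(\lambda/n).
\]
The added normal vector contributes $O_P(\sqrt{\lambda/n})$ in direction $a$. When
$\nu$ is fixed in advance, the $\psi_p(\xi_0)$ are independent and centered, and
(\ref{eq:lin}) follows from Chebyshev's inequality. When $\nu$ is chosen from the
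data, the sum in (\ref{eq:lin}) is understood to omit the $m=o(n)$ subjects used to
choose it, and the same argument applies conditionally on them. \qed

\section{Limits of the Normal Approximation}\label{sec:lower}
The next theorem explains the range of $d$ and the form of the estimator. We write
$\Psi_\beta$ for the $\beta$ block of $\Psi$.

\begin{theorem}\label{thm:lower}
Let $d\le n$ and $d/n^{2/3}\to\infty$.
\begin{itemize}
\item[(a)] There is a family of laws satisfying (C1)--(C3) with fixed constants on
which no estimator $\check\beta$ and positive definite $\check\Psi$, randomized or not,
satisfy both
\[
\TV\big\{\cL(\sqrt n\,\check\Psi^{-1/2}(\check\beta-\beta)),\cN(0,I)\big\}\to0,\qquad
\PP\Big\{\|\check\Psi-\Psi_\beta\|\le\frac d{10n}\Big\}\to1
\]
uniformly.
\item[(b)] If $d=\binom r2+3$, there are laws satisfying (C1)--(C3) with fixed
constants such that, uniformly in $s\in[0,1]$,
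\[
\TV\Big\{\cL\Big(\frac1{\sqrt n}\sum_{p=1}^nJ^{-1}\psi_p(\xi_0)+\sqrt sN\Big),\
\cN(0,\Psi+sI)\Big\}\to1 .
\]
\end{itemize}
\end{theorem}

By part (a), joint normality with a covariance converging to the sandwich matrix
requires $d=o(n)$. Part (a) also shows that $\hat\Psi$ cannot be replaced by $\Psi$
itself beyond $d=n^{2/3}$. Part (b) shows that an estimator with no bias and no
nonlinear remainder can still fail in that range. Its proof uses the signed triangle
statistic of Bubeck et al (2016\cite{BDER}).

\begin{proof}
In both parts take $k=2$, $g(t)=t$, $h(t)=e^t$, ${\bf V}_p=I$,
${\bf Z}_{ip}={\bf W}_{12p}={\bf Q}_p=1$ and $\omega=\theta=\gamma=0$. Let
$Y_{ip}={\bf X}_{ip}^T\beta+\varepsilon_{ip}$ with $|\beta|\le6$. The errors are
independent of each other and of the covariates, with mean zero and variance one.
Each subject loses both vectors ${\bf X}_{ip}$ with probability $1/2$, independently of
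everything else. Let $\Xi$ be the open ball of radius 7 and let $d'=d-3$.

(a) Let the ${\bf X}_{ip}$ and $\varepsilon_{ip}$ be independent and standard normal.
The conditions hold by Section \ref{sec:model}, and $\Psi_\beta=I$. Put $t=d'/n$, so
that $t\sqrt{d'}\to\infty$. The two stated properties would imply that the event
\[
\mathcal E=\{n|\check\beta-\beta|^2\le d'(1+t/8)\}
\]
has probability tending to one, uniformly over $|\beta|\le6$. Give $\beta$ the prior
$\cN(0,25I/d')$, under which $|\beta|\le6$ with probability tending to one. We show
that $\PP(\mathcal E)\to0$.

First ignore the scores of the incomplete subjects. The complete subjects give a
standard normal design matrix $X$ with $n_1=n+O_P(\sqrt n)$ rows. The posterior of
$\beta$ is normal with covariance $(nD)^{-1}$, where $D=X^TX/n+tI/25$. The square roots
of the eigenvalues of $X^TX$ lie within $\sqrt{d'}+O_P(1)$ of $\sqrt{n_1}$ (Davidson
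and Szarek, 2001\cite{DS}). Treating $t\le1/4$ and $t>1/4$ separately, we find that
the spectrum of $D$ lies in $[1/100,5]$ with probability tending to one.

Chebyshev's inequality gives $\tr D=d'\{1+t/25+o_P(t)\}$. Applied to the squared
off-diagonal entries, it gives $|D-I|^2\ge d't\{1-o_P(1)\}$. Since
$1/x=2-x+(x-1)^2/x$,
\[
\tr D^{-1}\ge2d'-\tr D+|D-I|^2/5\ge d'(1+t/7)
\]
with probability tending to one. Among balls of a given radius, the one centered at
the mean has the largest normal probability. So the posterior probability of
$\mathcal E$ is at most $\PP\{N^TD^{-1}N\le d'(1+t/8)\mid D\}$, with $N$ standard normal
in $\R^{d'}$. By Chebyshev's inequality this is $O_P(1/(d't^2))=o_P(1)$.

Now restore the scores of the incomplete subjects. Given $\beta$ they are independent
$\cN(0,1+|\beta|^2)$. The mean square $\hat\sigma^2$ of the complete scores equals
$1+|\beta|^2+O_P(n^{-1/2})$. Consider the joint law in which the incomplete scores are
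drawn from $\cN(0,\hat\sigma^2)$ instead. Under that law they are mere randomization,
so $\mathcal E$ has probability tending to zero. The log likelihood ratio of the true
joint law to that law is $O_P(1)$ under the true law. By contiguity,
$\PP(\mathcal E)\to0$ under the true law as well.

(b) Let $z_{1p},\dots,z_{rp}$ be independent random signs, and put
${\bf X}_{1p}=(z_{ip}z_{jp})_{i<j}$ and ${\bf X}_{2p}=0$. Take bounded errors with a
fixed nonzero third moment. Condition (C1) holds because all moments of a quadratic
form in random signs are controlled by its second moment. Condition (C2) holds
because $\varphi$ is polynomial in the predictors of the mean and the other predictors
are bounded. Condition (C3) follows from Section \ref{sec:model}.

Here $\Psi_\beta=2I$. With $e_p=2\delta_p\varepsilon_{1p}$, the $\beta$ block of the
vector in the statement has entries
\[
T_{ij}=n^{-1/2}\sum_pe_pz_{ip}z_{jp}+\sqrt sN_{ij}.
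\]
Let $\Theta=\sum_{i<j<l}T_{ij}T_{jl}T_{il}$, and condition on $e_1,\dots,e_n$. Every
triangle has mean $n^{-3/2}\sum_pe_p^3$. Two triangles with at most one common vertex
are independent, as one sees by multiplying all signs by those at the common vertex.
For distinct triangles with a common edge $ij$, integrating out the other two
vertices shows that their expected product is
\[
\E\Big[T_{ij}^2\Big(\frac1n\sum_pe_p^2z_{ip}z_{jp}\Big)^2\,\Big|\,e_1,\dots,e_n\Big]
=O(1/n).
\]
Unconditionally, therefore, $|\E\Theta|$ is of exact order $r^3/\sqrt n$, and
$\Var(\Theta)=O(r^3+r^4/n+r^6/n^2)$. Under $\cN(0,(2+s)I)$ the same statistic has mean
zero and variance $O(r^3)$. Since $r^3/n\to\infty$, Chebyshev's inequality separates
the two laws.
\end{proof}

\section{Discussion}
The joint normality established by Liu, Hu and Zhou for a fixed number of parameters
can be achieved, in total variation and with an observed covariance, for any number
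of parameters up to $n^{1-\epsilon}$. The increase in variance vanishes
asymptotically. The proof uses only the form (\ref{eq:psi}) and conditions
(C1)--(C3). It therefore applies equally to generalized linear models, ordinary GEE
and inverse probability weighted means that satisfy these conditions.

The result has several limitations.
\begin{itemize}
\item It concerns a modified and randomized estimator. It does not assert that the
ordinary GEE root is normal in this range.
\item It needs more smoothness and more moments than the theory in fixed dimension,
although only finitely many derivatives and moments are used for each $\epsilon$.
\item Dimensions that are $o(n)$ but exceed every $n^{1-\epsilon}$ are not covered, and
we do not claim that the error $d/n$ is the smallest possible.
\item The construction is asymptotic, and we have not studied it numerically. The
U-statistics have fixed but high order. The search over nets takes exponential time,
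though any preliminary estimates satisfying (\ref{eq:pilot}) with probability
$1-n^{-2}$ may replace it. A version suited to samples of a few thousand subjects
remains to be developed.
\end{itemize}

\end{document}
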